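# One Index for All Audiences of Bounded Load: Polylogarithmic-Time Targeted Influence Maximization under Linear Threshold and Weighted Cascade

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertising platform must select influential users for many different audiences in one social network. Existing indexes with an approximation guarantee store reverse reachable (RR) sets for each keyword, and a single RR set can be as large as the network. In this paper, we show that neither a per-keyword index nor a scan of the RR sets is necessary. Define the *load* of a query as its seed budget divided by the fraction of the audience that the best seed set reaches. For the linear threshold and weighted cascade models on any directed network with $n$ users, and any load bound $H$, we construct an index of expected size $n\cdot\mathrm{poly}(H,1/\varepsilon,\log n)$ that does not depend on keywords or user profiles. Given samples from any audience, it answers a query of load at most $H$ in expected time $\mathrm{poly}(H,1/\varepsilon,\log n)$, and the answer is $(1-1/e-\varepsilon)$-approximate with high probability. Under the Strong Exponential Time Hypothesis, we show that a polynomial dependence on the load is necessary. Under the same hypothesis, the result fails for independent cascades as soon as the incoming probabilities of a user may sum to a constant greater than one.

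## 1. INTRODUCTION

*Influence Maximization (IM)* asks for $k$ seed users whose expected influence in a social network is as large as possible [12]. Reverse influence sampling gives a $(1-1/e-\varepsilon)$-approximation [4, 20], and recent algorithms do so in nearly linear time for every budget [18, 22]. For an advertising platform, linear time per campaign is still too slow. The network is fixed, but each campaign brings its own audience and expects an immediate answer.

Li, Zhang and Tan [13] formulated this task as the *Keyword-Based Targeted Influence Maximization (KB-TIM)* query. They sample RR sets offline for each keyword and merge them at query time. This keeps the approximation ratio and is fast in experiments, but it has two limitations. First, the index grows with the number of keywords and serves only mixtures of those keywords. Second, it gives no worst-case query time below the size of the network, because RR sets can be large. To our knowledge, no later index with this ratio removes both limitations.

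We remove both for the two propagation models evaluated in [13]. These are the linear threshold (LT) model and the weighted cascade (WC) model, in which each edge probability is the reciprocal of an in-degree. Our bounds depend on the *load* $k/OPT_k$, where $OPT_k$ is the largest expected fraction of the audience that $k$ seeds reach. The same quantity determines the *number* of RR sets in [13]. We eliminate the dependence on their *size*.

The difficulty is that the best next seed may be a single user in the middle of RR sets of size $\Theta(n)$. We find such a user by bisection. We score a stretch of an RR set by the marginal gain that its first user would have if the stretch were forced to be live. Among users of similar PageRank, the stretches around a good seed score well at all scales with sufficient probability. On the other hand, few stretches score noticeably better than their own first user, so the search rarely branches.

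Our contributions are as follows.

1. We give an audience-independent index for LT and WC on arbitrary directed networks. For queries of polylogarithmic load and fixed $\varepsilon$, it has nearly linear size and construction time, polylogarithmic expected query time, and ratio $1-1/e-\varepsilon$ (Theorem 1).
2. We extend the index to all triggering models. The query time then also depends polynomially on the *excess*, the total amount by which expected live in-degrees exceed one.
3. We show that, under the Strong Exponential Time Hypothesis (SETH), a polynomial dependence on each of load and excess is necessary. In particular, incoming weight one is the exact constant threshold for such an index under independent cascades (Theorem 2).

Section 2 gives the background, and Section 3 defines the problem and states the main theorem. Section 4 analyzes the bisection, and Section 5 turns it into an index. Section 6 proves the lower bounds. We review related work in Section 7 and conclude in Section 8.

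## 2. PRELIMINARY

### 2.1 Triggering Models

Let $G=(V,E)$ be a directed graph with $n\ge2$ users and $m$ edges. In a *triggering model* [12], each user $x$ independently draws a set $T_x$ of its in-neighbors. It becomes active if it is a seed or if some member of $T_x$ is active. An outcome $W=(T_x)_{x\in V}$ is a *world*.

In the independent cascade (IC) model, each in-neighbor $y$ joins $T_x$ independently with probability $p(y,x)$. WC is the case $p(y,x)=1/\mathrm{indeg}(x)$. LT is equivalent to the case in which $|T_x|\le1$ always holds [12].

We assume that a world can be drawn in nearly linear time and that the probabilities
$$q(x,y)=\Pr[T_x=\{y\}]$$
can be computed in nearly linear total time. Both assumptions hold for IC and LT. Arithmetic on reals has unit cost. The notation $\tilde O$ hides factors polynomial in $\log n$ and $1/\varepsilon$, and $t_+$ means $\max(t,0)$.

**Definition 1 (Excess).** *The excess of a triggering model is $\Xi=\sum_{x\in V}(\mathbb E|T_x|-1)_+$.*

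The excess is zero for LT, for WC, and for every IC model in which each user's incoming probabilities sum to at most one.

### 2.2 Reverse Reachable (RR) Sets

Given a world, draw an arc $x\to y$ whenever $y\in T_x$. Arcs thus point against the flow of influence. The *RR set* of a root $v$ is the set of users reachable from $v$ along arcs, including $v$. A seed set activates $v$ exactly when it meets this set [4].

An *audience* is a probability distribution $\pi$ on $V$. A *sample* consists of a root drawn from $\pi$ and an independent world, and $R$ denotes its RR set. The expected fraction of the audience activated by $S$ is
$$f(S)=\Pr[R\cap S\ne\emptyset].$$
This is the weighted sampling identity of [13]. The function $f$ is monotone and submodular.

## 3. REAL-TIME TARGETED INFLUENCE MAXIMIZATION

### 3.1 Problem Definition

**Definition 2 (Targeted query).** *A query consists of a budget $k\le n$ and an audience $\pi$, given by a procedure that draws a root in $\tilde O(1)$ time. Let $OPT_k=\max_{|S|\le k}f(S)$. The load of the query is $k/OPT_k$.*

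KB-TIM queries are a special case. Their audience is a mixture of per-keyword distributions [13, Eqn. 7], so we can draw a keyword and then a user from that keyword's list. This needs only prefix sums over the user profiles and set-up time linear in the number of query keywords. An explicit weighted list of customers is another special case.

The load is $O(k)$ whenever $k$ seeds can reach a constant fraction of the audience, however large the audience is. For an audience supported on $s$ users, it is at most $\max(k,s)$, since the heaviest targets can be chosen as seeds. In particular, it never exceeds $n$. The sample counts in [13, Table 5 and Eqn. 10] correspond to an average single-keyword load of roughly 160, for $k=100$, on a network of 40 million users.

**Example 1.** *Let $G$ be a directed path with all probabilities equal to one, and let the audience be its second half. For $k=1$ the load is 1, so $\tilde O(1)$ RR sets suffice. Each of them has at least $n/2$ members, so loading them takes $\Omega(n)$ time.*

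**Theorem 1.** *Given a triggering model, $\varepsilon\in(0,1)$ and integers $1\le K\le H\le n$, one can build an index of expected size $\tilde O(KH^2(n+\Xi))$ in expected time $\tilde O(KH^2(m+n))$ with the following property. For every query $(\pi,k)$ with $k\le K$, the query algorithm returns a set $S$ of at most $k$ users such that, with probability at least $1-1/n$,*
$$f(S)\ge\Big(1-\frac1e-\frac\varepsilon2\Big)OPT_k-\frac{\varepsilon k}{2H}.\tag{1}$$
*In particular, $S$ is $(1-1/e-\varepsilon)$-approximate if the load is at most $H$. The expected query time is*

- *$\tilde O(kH^2)$ under LT,*
- *$\tilde O(kH^4)$ under WC and every other model with $\Xi=0$,*
- *$\tilde O(kH^4(1+\Xi)^4)$ in general.*

As in [13], the guarantee is for each query chosen independently of the random bits of the index. Probabilities and expectations are over both the construction and the query algorithm.

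Throughout the proof we set
$$\delta=\varepsilon/16,\qquad \gamma=\varepsilon/(4H).$$

**Table 1: Main notation**

| Notation | Meaning |
|---|---|
| $\delta,\ \gamma$ | relative and additive accuracy of one greedy step |
| $w,\ B$ | width of a sample, and the cap on it |
| $\beta$ | upper bound on $\mathbb E\min(w,B)$ |
| $\Omega$ | the event that $R\cap S=\emptyset$ and $w\le B$ |
| $g(u)$ | $\Pr[\Omega,\ u\in R]$ |
| $\sigma,\ \mathrm{hd}(\sigma)$ | a segment and its first user |
| $q(\sigma),\ M(\sigma)$ | probability that $\sigma$ is live, and its score |
| $r,\ U$ | PageRank vector, and one of its classes |

### 3.2 Runs of an RR Set

We explore an RR set using a stack that initially holds the root. We pop a user and discard it if it is already explored. Otherwise it starts a new *run*.

At the current user $x$ of a run, we reveal $T_x$ and mark $x$ as explored. If $T_x=\{y\}$ and $y$ is unexplored, the run continues at $y$. Otherwise the run ends, and if $|T_x|\ge2$ we push all members of $T_x$ in a fixed order.

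The runs are paths that partition $R$. Their number is at most the *width*
$$w=1+\sum_{x\in R:\ |T_x|\ge2}|T_x|.$$
The next user to be explored is always determined by the root and the sets revealed so far. Hence, given this history, the unrevealed sets are independent and have their original distributions.

Under LT, $w=1$. In general, the width has the square-root tail familiar from critical branching processes.

**Lemma 1.** *For every $L\ge1$, $\Pr[w>5L^2]\le3(1+\Xi)/L$.*

*Proof.* Put $a=1+\Xi$ and $e_x=(\mathbb E|T_x|-1)_+$. We may assume $L>a$. Let $x_1,x_2,\dots$ be the users in order of exploration, and let
$$D_i=a+\sum_{j\le i}\big(|T_{x_j}|-1-e_{x_j}\big).$$
This is a supermartingale. It is nonnegative, because $x_2,\dots,x_i$ are distinct members of $T_{x_1}\cup\dots\cup T_{x_i}$. Stop it when it first reaches $L$ or more, or when the exploration ends. It reaches $L$ with probability at most $a/L$.

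Let $\psi(d)=L^2-((L-d)_+)^2$. This function is concave, and it is nonnegative for $d\ge0$. For $d<L$ and any increment $t$,
$$\psi(d+t)\le\psi(d)+2(L-d)t-\mathbf 1[t\le-1].$$
Indeed, the tangent line is an upper bound, and for $t\le0$ it exceeds $\psi$ by exactly $t^2$.

An empty triggering set causes an increment of at most $-1$. Taking expectations and summing over steps, the expected number of empty sets revealed up to the stopping time is at most $\psi(a)\le2La$. This number exceeds $L^2$ with probability at most $2a/L$.

If neither bad event occurs, then $\sum_{x\in R}(|T_x|-1)<L$, and at most $L^2$ terms of this sum equal $-1$. Therefore
$$w\le1+2\sum_{x\in R}(|T_x|-1)_+\le1+2(L+L^2)\le5L^2.\qquad\square$$

Set $B=45(1+\Xi)^2/\gamma^2$. Let $\beta=1$ under LT, and $\beta=95(1+\Xi)^2/\gamma$ otherwise. Applying Lemma 1 and integrating its tail bound gives
$$\Pr[w>B]\le\gamma,\qquad \mathbb E\min(w,B)\le\beta.\tag{2}$$
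These bounds remain valid if some triggering sets are fixed to be singletons. Doing so cannot increase the excess, and it preserves the LT property.

## 4. SEARCHING RR SETS BY BISECTION

In this section we fix the audience and the set $S$ of seeds chosen so far. Define
$$\Omega=\{R\cap S=\emptyset\text{ and }w\le B\},\qquad g(u)=\Pr[\Omega,\ u\in R].$$
By Eqn. 2, $g$ approximates the marginal gain:
$$g(u)\le f(S\cup\{u\})-f(S)\le g(u)+\gamma.\tag{3}$$
We want a near-maximizer of $g$ after inspecting only a few users of each run.

### 4.1 Segment Scores

A *segment* is a sequence $\sigma=(z_0,\dots,z_t)$ of distinct users, with $t\ge0$, such that
$$q(\sigma):=\prod_{i<t}q(z_i,z_{i+1})>0.$$
Its *head* is $\mathrm{hd}(\sigma)=z_0$. It is *live* if $T_{z_i}=\{z_{i+1}\}$ for all $i<t$, which has probability $q(\sigma)$. Every contiguous part of a run is a live segment.

**Definition 3 (Score).** *The score of a segment is*
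$$M(\sigma)=\Pr[\Omega,\ \mathrm{hd}(\sigma)\in R\mid\sigma\text{ is live}].$$
*The segment is promising if $M(\sigma)\ge(1+\delta)\,g(\mathrm{hd}(\sigma))$.*

A single user $u$ is a segment with $M(u)=g(u)$.

**Example 2.** *Take three rows of users $x_j,y_j,z_j$, for $1\le j\le\ell$. Each user's triggering set consists of the next user in its row, with two exceptions. Users $x_i$ and $y_i$ each choose uniformly between $x_{i+1}$ and $y_{i+1}$. Users $x_{i+1}$ and $z_{i+1}$ each choose uniformly between $x_{i+2}$ and $z_{i+2}$. Let the audience be uniform on $\{x_1,y_1\}$, and let $S=\{y_\ell\}$.*

*Then $g(x_{i+1})=1/2$, while $g=1/4$ at every other user of an RR set that avoids $S$. Probing individual gains along such a set reveals nothing about $i$ until $x_{i+1}$ itself is probed. In contrast, a part of the run has score $1/2$ if it contains $x_{i+1}$, and score $1/4$ otherwise.*

### 4.2 PageRank Classes and Blocks

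In general, a good seed may collect many weak streams, so that the users before it have low scores. To handle this, we compare only users of similar PageRank.

Let $\lambda=1-\delta/(4n)$, and view $q$ as a matrix with row sums at most one. We use the following result of Cohen et al. [8, 9]: the PageRank system $(I-\lambda q^\top)r=\mathbf 1$ can be solved to error $\eta$, with high probability, in time $(m+n)\,\mathrm{polylog}\big(n/((1-\lambda)\eta)\big)$.

We compute $r$ with residual at most $1/2$ in every coordinate. Checking the residual and repeating on failure takes $\tilde O(m+n)$ expected time. Since $(I-\lambda q^\top)^{-1}=\sum_{t\ge0}(\lambda q^\top)^t$, every user $y$ satisfies
$$\lambda\sum_x r(x)\,q(x,y)\le r(y),\qquad \frac12\le r(y)\le\frac{6n^2}{\delta}.\tag{4}$$

Partition the users into $\tilde O(1)$ *classes* according to $\lfloor(2/\delta)\ln r(v)\rfloor$. The classes do not depend on the query. If $x$ and $u$ are in the same class, then
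$$\lambda^n\,\frac{r(x)}{r(u)}\ge(1-\delta/4)\,e^{-\delta/2}\ge\frac1{1+\delta}.\tag{5}$$

Let $J=\lceil\log_2n\rceil$. Give each sample an independent uniform *shift* $s\in\{0,\dots,2^J-1\}$. For each run and each class $U$, number the members of $U$ along the run $s+1,s+2,\dots$.

**Definition 4 (Block).** *For $0\le j\le J$, a $U$-block of level $j$ is the part of a run from the member of $U$ numbered $c2^j$ to the member numbered $(c+1)2^j-1$, where $c$ is an integer and both members exist.*

A block of positive level has two *children* at the level below. The maximal $U$-blocks of a run cover all its members of $U$, and there are at most two of them at each level.

### 4.3 Blocks around a Good Seed

The first property we need is that the blocks around a good seed score well at all levels simultaneously.

**Lemma 2.** *Let $u$ belong to class $U$, and let $\theta>0$. The probability that $\Omega$ holds, $u\in R$, and some $U$-block containing $u$ has score below $\theta$ is at most $(1+\delta)\theta$.*

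*Proof.* Given any sample with $u\in R$, the number of $u$ modulo $2^J$ is uniform. It therefore suffices to prove the bound when this residue is set to a fixed value $a$.

Let $a_j=a\bmod2^j$. Let $\mathcal P_j$ be the set of segments through $u$ that begin and end in $U$, with exactly $a_j$ members of $U$ before $u$ and $2^j-1-a_j$ after $u$. The level-$j$ block containing $u$, if it exists, belongs to $\mathcal P_j$. Both counts are nondecreasing in $j$.

Among the members of $\bigcup_j\mathcal P_j$ with score below $\theta$, let $\mathcal L$ consist of those that are minimal under taking contiguous parts. On the event in the statement, some $\sigma\in\mathcal L$ is live and has its head in $R$. The probability of that event is thus at most
$$\sum_{\sigma\in\mathcal L}q(\sigma)M(\sigma)\le\theta\sum_{\sigma\in\mathcal L}q(\sigma).\tag{6}$$

To bound the last sum, start two independent auxiliary Markov chains at $u$. The forward chain moves from $x$ to $y$ with probability $q(x,y)$. The backward chain moves from $y$ to $x$ with probability $\lambda r(x)q(x,y)/r(y)$. Each chain stops with the remaining probability, which for the backward chain is nonnegative by Eqn. 4.

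Let $E_\sigma$ be the event that the backward chain begins by retracing $\sigma$ from $u$ to its head, and the forward chain begins by following $\sigma$ from $u$ to its end. If $\sigma$ has $t$ arcs before $u$, the ratios telescope, and Eqn. 5 gives
$$\Pr[E_\sigma]=\lambda^t\,\frac{r(\mathrm{hd}(\sigma))}{r(u)}\,q(\sigma)\ge\frac{q(\sigma)}{1+\delta}.$$

Suppose that $E_\sigma$ and $E_{\sigma'}$ both occur, where $\sigma\in\mathcal P_j$, $\sigma'\in\mathcal P_{j'}$ and $j\le j'$. Both segments are read off the same two trajectories, and $\sigma'$ extends at least as far in each direction. So $\sigma$ is a contiguous part of $\sigma'$.

By minimality, the events $E_\sigma$ for $\sigma\in\mathcal L$ are therefore disjoint. Hence $\sum_{\sigma\in\mathcal L}q(\sigma)\le1+\delta$, and Eqn. 6 completes the proof. $\square$

### 4.4 The Number of Promising Blocks

The second property is that few blocks are promising, regardless of the lengths of the runs. Traversing a promising segment raises the conditional probability of $\Omega$ on average, and a bounded martingale cannot move often. Cycles need separate treatment, because a live segment may run into users that are already explored.

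**Lemma 3.** *Fix a class $U$ and a level $j$. Let $N$ be the number of promising $U$-blocks of level $j$ in a sample. Then $\mathbb E[N\mathbf 1_\Omega]\le3\beta/\delta+2/\delta^2$.*

*Proof.* Put $d=2^j$. Let $\mathcal F$ be the set of promising segments that begin and end in $U$ and contain exactly $d$ members of $U$. Define
$$X=\mathbb E\big[\mathbf 1_\Omega\cdot\#\{\sigma\in\mathcal F:\sigma\text{ is a contiguous part of a run}\}\big].$$
Each such part is a $U$-block for a $1/d$ fraction of the shifts, so $\mathbb E[N\mathbf 1_\Omega]=X/d$.

*Step 1: live segments outside runs.* By Definition 3,
$$\sum_{\sigma\in\mathcal F}q(\sigma)M(\sigma)=\mathbb E\big[\mathbf 1_\Omega\cdot\#\{\sigma\in\mathcal F:\sigma\text{ is live},\ \mathrm{hd}(\sigma)\in R\}\big].$$
In a given world, a live member of $\mathcal F$ is determined by its head. If the head is in $R$, its run follows the segment until one of the two ends. So if the segment is not part of a run, its head is among the last $d-1$ members of $U$ in some run. There are at most $w$ runs, and $\mathbb E[w\mathbf 1_\Omega]\le\beta$ by Eqn. 2. Thus
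$$\sum_{\sigma\in\mathcal F}q(\sigma)M(\sigma)\le X+d\beta.\tag{7}$$

*Step 2: a martingale.* Let $y_1,y_2,\dots$ be the members of $U\cap R$ in order of exploration. Let $\mathcal G_i$ be the history just before $T_{y_i}$ is revealed, or the complete history if $y_i$ does not exist. Then $Z_i=\Pr[\Omega\mid\mathcal G_i]$ is a martingale in $[0,1]$.

The inequality $\ln t\le t-1$, applied to $t=\sqrt{z/z'}$, gives
$$z'\ln(z'/z)-z'+z\ge(\sqrt{z'}-\sqrt z)^2.$$
Let $\Phi_i=\mathbb E[Z_i\ln Z_i]$, with $0\ln0=0$. The martingale property now yields
$$\mathbb E\big(\sqrt{Z_{i+d}}-\sqrt{Z_i}\big)^2\le\Phi_{i+d}-\Phi_i.$$
Histories with $Z_i=0$ contribute zero to both sides. Since $-1/e\le\Phi_i\le0$, summing over $i$ gives
$$\sum_{i\ge1}\mathbb E\big(\sqrt{Z_{i+d}}-\sqrt{Z_i}\big)^2\le d/e.\tag{8}$$

*Step 3: comparison.* Let $A_i$ be the event that $y_i,\dots,y_{i+d-1}$ exist, lie in one run, and span a member of $\mathcal F$. This event is determined by $\mathcal G_{i+d}$, so
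$$X=\sum_i\mathbb E[\mathbf 1_{A_i}Z_{i+d}].$$

Let $\rho(u)$ be the sum of $q(\sigma)$ over all $\sigma\in\mathcal F$ with head $u$. Given $\mathcal G_i$, the run follows a specified segment $\sigma$ from $y_i$ with probability $q(\sigma)$ if none of its users is already explored, and with probability zero otherwise. Hence $\Pr[A_i\mid\mathcal G_i]\le\rho(y_i)$.

The identity of $y_i$ is determined by $\mathcal G_i$, so $\sum_i\mathbb E[\mathbf 1_{y_i=u}Z_i]=g(u)$ for each $u\in U$. Using the definition of a promising segment and then Eqn. 7, we obtain
$$\sum_i\mathbb E[\mathbf 1_{A_i}Z_i]\le\sum_{\sigma\in\mathcal F}q(\sigma)\,g(\mathrm{hd}(\sigma))\le\frac{X+d\beta}{1+\delta}.\tag{9}$$

The inequality $(x+y)^2\le(1+\delta/2)x^2+(1+2/\delta)y^2$ implies
$$Z_{i+d}\le(1+\delta/2)Z_i+(1+2/\delta)\big(\sqrt{Z_{i+d}}-\sqrt{Z_i}\big)^2.$$
Multiply by $\mathbf 1_{A_i}$, take expectations and sum over $i$. By Eqns. 8 and 9,
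$$X\le\frac{1+\delta/2}{1+\delta}(X+d\beta)+\Big(1+\frac2\delta\Big)\frac de.$$
Solving for $X$ and using $\delta\le1/5$ gives $X/d\le3\beta/\delta+2/\delta^2$. $\square$

## 5. AN AUDIENCE-INDEPENDENT INDEX

### 5.1 Index Construction

The index stores entire worlds, so that roots can be drawn at query time. *Search worlds* supply the runs to be bisected, and *evaluation worlds* are used to estimate scores. Each greedy step has its own group of worlds. Set
$$N_s=\Big\lceil\frac{3\ln n}{\delta\gamma}\Big\rceil,\qquad N_e=\Big\lceil\frac{3\ln(2N_sn^5)}{\delta^2\gamma}\Big\rceil.$$
Both are $\tilde O(H)$.

**Algorithm 1: BuildIndex**

```
1  compute r and the classes (Section 4.2)
2  for i = 1 to K do
3      group i ← N_s search worlds and N_e evaluation worlds, all independent
4      for each world in group i do
5          store its triggering sets and its layout
6      for each search world W' and evaluation world W in group i do
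7          store a range tree on the points (pos_W(x), pos_W'(x)), x ∈ V
```

The *layout* of a world $W$ is defined as follows. The arcs $x\to y$ with $T_x=\{y\}$ form a graph of out-degree at most one. Delete one arc from each cycle, and decompose the resulting forest into heavy paths [19]. Assign positions $\mathrm{pos}_W(x)\in\{1,\dots,n\}$ so that each heavy path is an interval, increasing along its arcs. For each class, store the sorted positions of its members.

A directed path in the forest meets $O(\log n)$ heavy paths, and a live segment uses at most one deleted arc. Every live segment is therefore a concatenation of $O(\log n)$ intervals.

Each range tree [3] takes $\tilde O(n)$ space and construction time. Given an interval of $W$ and an interval of $W'$, it finds in $O(\log^2n)$ time the first user of the former that belongs to the latter.

To *force* a segment $(z_0,\dots,z_t)$ in a world is to replace $T_{z_i}$ by $\{z_{i+1}\}$ for all $i<t$. By independence, forcing a segment in a random world produces the distribution conditioned on that segment being live.

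**Lemma 4.** *Suppose that the positions of $S$ have been sorted in each world of a group.*

*(a) Given a search world and a root, we can decide $\Omega$ in time $\tilde O(\min(w,B))$. If $\Omega$ holds, we can list all maximal blocks in the same time, and obtain the children of any block in $\tilde O(1)$ time.*

*(b) Let $\sigma$ be a block of such a sample, or the head of a block. Given an evaluation world and a root, we can decide whether $\Omega$ holds and $\mathrm{hd}(\sigma)\in R$ after $\sigma$ is forced. This takes time $\tilde O(\min(w',B))$, where $w'$ is the width after forcing.*

*Proof.* (a) We simulate the exploration, keeping the explored users as disjoint intervals in a balanced search tree. From the current user, we jump along its heavy path to the end of that path or to the user just before the next explored one, whichever comes first. We test the traversed interval against $S$ by binary search, and then process the triggering set of its last user.

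Each run takes $O(\log n)$ jumps. We maintain the width and abort before a push would take it above $B$. Within a run, binary searches in the class lists count and select the members of any class in $\tilde O(1)$ time. This gives the blocks, each represented by $O(\log n)$ intervals.

(b) If $\sigma$ is a single user, we explore as in (a) and test membership. Otherwise, let $\sigma^\circ$ be $\sigma$ without its last user. We search the evaluation world as in (a), but end the current path whenever it reaches $\sigma^\circ$. The first such user within a jump is found by $O(\log n)$ range queries.

Whenever we reach $\sigma^\circ$, we record whether the user reached is the head. The first time we reach it, we also push the last user of $\sigma$. At most $w'+1$ paths are started.

The RR set in the forced world consists of the users explored by this search and a possibly empty final part of $\sigma^\circ$. The latter users avoid $S$, because $\sigma$ comes from a sample in $\Omega$. They also add nothing to the width. So the search decides $\Omega$.

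No forced arc enters the head. The head therefore belongs to the RR set exactly when the search records it. $\square$

### 5.2 Query Processing

In each greedy step, we draw one root for each evaluation world. Let $\widehat M(\sigma)$ be the fraction of these $N_e$ samples that pass the test in Lemma 4(b), and let
$$\widetilde M(\sigma)=\max(\widehat M(\sigma),\gamma).$$
Algorithm 2 splits a block only if its estimated score is clearly larger than the estimated gain of its head.

**Algorithm 2: Query$(\pi,k)$**

```
 1  S ← ∅
 2  for i = 1 to k do
 3      draw an independent root from π for every world in group i
 4      C ← ∅; Z ← empty list
 5      for each search world in group i whose sample satisfies Ω do
 6          draw a shift; add to Z the maximal blocks of every run and class
 7      while Z is not empty do
 8          remove a block σ from Z; add hd(σ) to C
 9          compute M̃(σ) and M̃(hd(σ))
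10          if M̃(σ) > (1+4δ)·M̃(hd(σ)) then add the children of σ to Z
11      û ← a user in C with the largest M̃ (any user if C is empty)
12      S ← S ∪ {û}
13  return S
```

A block of level zero equals its head, so it is never split.

**Lemma 5.** *Condition on the set $S$ at the start of an iteration. The iteration takes expected time $\tilde O(H^2\beta^2)$, and with probability at least $1-2n^{-3}$,*
$$g(\hat u)\ge(1-8\delta)\max_u g(u)-\gamma.$$

*Proof.* The worlds, roots and shifts of this iteration are independent of $S$.

*Accuracy.* Condition on the search worlds. They contain at most $N_sn^2$ live segments, since a live segment of a given world is determined by its endpoints. For each such segment, $\widehat M(\sigma)$ is an average of $N_e$ independent Bernoulli variables with mean $M(\sigma)$.

Put $\overline M(\sigma)=\max(M(\sigma),\gamma)$. By the Chernoff bound, $|\widehat M(\sigma)-M(\sigma)|$ exceeds $\delta\overline M(\sigma)$ with probability at most $2\exp(-N_e\delta^2\gamma/3)$. So with probability at least $1-n^{-3}$, all these segments satisfy
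$$(1-\delta)\overline M(\sigma)\le\widetilde M(\sigma)\le(1+\delta)\overline M(\sigma).\tag{10}$$

*Quality.* Let $u^*$ maximize $g$, and let $g^*=g(u^*)$. We may assume $g^*\ge\gamma$. Call a search sample *good* if $\Omega$ holds, $u^*\in R$, and every block of the class of $u^*$ that contains $u^*$ has score at least $(1-2\delta)g^*$. By Lemma 2, a sample is good with probability at least
$$g^*-(1+\delta)(1-2\delta)g^*\ge\delta\gamma.$$
Some search sample is therefore good, except with probability $n^{-3}$.

In a good sample, follow the blocks containing $u^*$ downward from the maximal one. Let $\sigma$ be the first that is not split. Then
$$\widetilde M(\hat u)\ge\widetilde M(\mathrm{hd}(\sigma))\ge\frac{\widetilde M(\sigma)}{1+4\delta}.$$
By Eqn. 10,
$$\max(g(\hat u),\gamma)\ge\frac{(1-\delta)(1-2\delta)}{(1+\delta)(1+4\delta)}\,g^*\ge(1-8\delta)g^*,$$
which implies the claimed inequality.

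*Time.* If Eqn. 10 holds and a block $\sigma$ is split, then
$$\overline M(\sigma)>\frac{(1+4\delta)(1-\delta)}{1+\delta}\,\overline M(\mathrm{hd}(\sigma))\ge(1+\delta)\,\overline M(\mathrm{hd}(\sigma)).$$
In particular $\overline M(\sigma)>\gamma$, so $\overline M(\sigma)=M(\sigma)$ and $\sigma$ is promising.

Let $\mathcal T$ consist of the maximal blocks and the children of promising blocks, over all search samples in $\Omega$. Under Eqn. 10, only blocks of $\mathcal T$ are processed. There are $\tilde O(1)$ classes and levels, so Eqn. 2 and Lemma 3 give $\mathbb E|\mathcal T|=\tilde O(N_s\beta)$.

The family $\mathcal T$ is independent of the evaluation samples. By Lemma 4(b) and Eqn. 2 for the forced models, evaluating all its blocks and their heads takes expected time
$$\tilde O(N_s\beta\cdot N_e\beta)=\tilde O(H^2\beta^2).$$
Drawing the roots, sorting $S$ and exploring the search samples fit within this bound, since $k\le H$.

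If Eqn. 10 fails, there are still at most $2n$ blocks per search sample, and every width is at most $n^2$. The cost is then $\tilde O(N_sN_en^3)$. This happens with probability at most $n^{-3}$, so it adds $\tilde O(H^2)$ to the expectation. $\square$

*Proof of Theorem 1.* The index contains $KN_sN_e$ range trees and $K(N_s+N_e)$ worlds. Each world has expected size $O(n+\Xi)$. This gives the bounds on size and construction time. The query times follow from Lemma 5 and the values of $\beta$.

With probability at least $1-2kn^{-3}\ge1-1/n$, the inequality of Lemma 5 holds in every iteration. We finish with the standard greedy analysis [15]. By submodularity, some user has marginal gain at least $(OPT_k-f(S))/k$. Eqn. 3 and Lemma 5 give
$$f(S\cup\{\hat u\})-f(S)\ge\frac{1-8\delta}{k}\big(OPT_k-f(S)\big)-2\gamma.$$
After $k$ iterations,
$$f(S)\ge\big(1-e^{-(1-8\delta)}\big)OPT_k-2k\gamma\ge\Big(1-\frac1e-8\delta\Big)OPT_k-2k\gamma.$$
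This is Eqn. 1. If the load is at most $H$, then $k/H\le OPT_k$, and the ratio $1-1/e-\varepsilon$ follows. $\square$

## 6. LOWER BOUNDS

We now show that both parameters in Theorem 1 are needed, even for keyword queries and even if the index may depend on the user profiles. We assume SETH for randomized algorithms and use the following result.

**Fact** (Abboud, Rubinstein and Williams [1, Theorem 1.3]). *Let $\mathcal A$ and $\mathcal B$ be families of $N$ subsets of a universe of size $N^{o(1)}$, where all sets in $\mathcal B$ have the same size $L$. Under SETH, for every constant $\eta>0$, no $O(N^{2-\eta})$-time algorithm distinguishes between the following cases:*

- *YES: $Y\subseteq A$ for some $A\in\mathcal A$ and $Y\in\mathcal B$.*
- *NO: $|A\cap Y|\le L/2^{(\log N)^{1-o(1)}}$ for all $A\in\mathcal A$ and $Y\in\mathcal B$.*

**Theorem 2.** *Assume SETH, and fix constants $c,\zeta,\xi\in(0,1)$. In each setting below, no index with polynomial construction time answers keyword queries with $k=1$ in expected time $O(n^{1-\zeta})$ and returns a $c$-approximation with probability at least $2/3$.*

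*(a) IC on acyclic networks in which each user's incoming probabilities sum to at most $1+\xi$, even if only queries of load at most 2 must be answered.*

*(b) LT or WC on disjoint stars, with no bound on the load.*

*Proof.* Suppose that the construction time is $O(n^C)$, where $C\ge1$. Split $\mathcal A$ into groups of at most $N'=\lceil N^{1/(2C)}\rceil$ sets. For each group we build a network with at most $N'N^{o(1)}$ users, including one user for each set $A$ in the group.

The keywords are the elements of the universe, and each $Y\in\mathcal B$ is a query. Every user carries at most one keyword. We choose the profile weights so that the audience is uniform on the users whose keyword lies in $Y$. Let $D=\lceil4/c\rceil$.

(a) Put $t=\lceil1/\xi\rceil$. For each keyword $x$, create $D$ disjoint directed paths of $tN'$ users, with all edge probabilities equal to one. Only the last user of each path carries $x$. On each path, reserve $t$ separate users for every set $A$ in the group. If $x\in A$, add edges of probability $\xi$ from $A$ to its reserved users.

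The network is acyclic, and each incoming sum is at most $1+\xi$. For query $Y$, a path user has value at most $1/(DL)\le c/4$, while
$$f(\{A\})=\big(1-(1-\xi)^t\big)\frac{|A\cap Y|}{L}.$$
If some set in the group contains $Y$, then $OPT_1\ge1-1/e>1/2$, so the load is at most 2. A $c$-approximate answer must then be a set $A$ with $|A\cap Y|\ge cL/2$.

(b) For each $A$ and each $x\in A$, create $D$ leaves carrying $x$, each with a single incoming edge of probability one from $A$. This network is both an LT and a WC instance. User $A$ activates $D|A\cap Y|$ targets, and a leaf activates at most one. If some set in the group contains $Y$, a $c$-approximate answer must be a set $A$ with $|A\cap Y|\ge cL$.

In either setting, issue every query with a nonempty audience to every group's index. Stop each query after ten times its expected time bound. Accept if some answer is a set $A$ with $|A\cap Y|\ge cL/2$, which we verify directly.

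For large $N$, a NO instance is never accepted. A YES instance is accepted with probability greater than $1/2$, which repetition amplifies. The total time is
$$N^{3/2+o(1)}+N\cdot\frac N{N'}\cdot(N')^{1-\zeta}N^{o(1)}\le N^{2-\zeta/(2C)+o(1)},$$
contradicting the Fact. $\square$

In (a) we have $\Xi\le n$, and in (b) the load is at most $n$. So under SETH, neither the exponent of $1+\Xi$ nor that of $H$ in the query time of Theorem 1 can be reduced below one.

The two theorems also give a sharp threshold for IC queries of constant load. If incoming probabilities sum to at most one, polylogarithmic query time is possible after nearly linear preprocessing. If they may sum to any larger constant, then under SETH, query time $n^{1-o(1)}$ is necessary after any polynomial preprocessing.

## 7. RELATED WORK

Kempe et al. [12] introduced triggering models and the greedy approximation for IM. Borgs et al. [4] introduced reverse influence sampling, and Tang et al. [20] made it practical. Guo et al. [10] accelerated the generation of RR sets and shortened them by stopping at previously chosen seeds. Seddighin [18] and Zhang [22] obtained nearly linear time for all budgets. These algorithms solve one instance from scratch, and their worst-case bounds are at least linear in $n$.

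The closest work is that of Li, Zhang and Tan [13], from which we take the problem and the weighted sampling of roots. Their RR index reads $\tilde O(k/OPT_k)$ or more RR sets in full. Their incremental index often reads fewer, but has no sublinear worst-case bound. Topic-aware methods [2, 5, 6] and the joint selection of seeds and tags [11] let topics change the edge probabilities. That is a different problem, and Theorem 1 does not cover it.

The influence oracles of Cohen et al. [7] preprocess sampled worlds to estimate the influence of a *given* seed set. Our main difficulty is to find the seeds for a new audience without enumerating candidates. Personalized PageRank search [14] finds users that are important for a query distribution, but its walks are kept short by a fixed restart probability. Peng [17] maintains seeds for a fixed objective in a growing network. He also used the hardness result of [1] to rule out fast fully dynamic IM. Theorem 2 applies the same result to a static network, with the grouping argument behind [1, Corollary 1.4].

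Several of our tools are classical. We use heavy paths [19], range trees [3] and directed Laplacian solvers [8, 9] as black boxes. Lemma 2 combines time reversal of a Markov chain with the argument behind Kraft's inequality and Ville's inequality [21]. Step 2 of Lemma 3 is the standard entropy bound on the variation of a martingale of probabilities; see, for example, [16]. To our knowledge, the segment score, its use within PageRank classes, and the resulting index are new.

## 8. CONCLUSION

We showed that targeted influence maximization admits a worst-case real-time guarantee under LT and WC. One index, independent of keywords and profiles, answers any query of polylogarithmic load in polylogarithmic expected time with ratio $1-1/e-\varepsilon$, for fixed $\varepsilon$ and with high probability. Under SETH, neither the bound on the load nor the restriction on the model can be dropped.

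Our results are theoretical. The polynomial factors are large, and we have not evaluated the index experimentally. For LT with $k=1$, the best exponent of $H$ in the query time lies between one (under SETH) and two, and determining it remains open.

## 9. REFERENCES

[1] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *FOCS*, 2017. arXiv:1706.06407.

[2] Ç. Aslay, N. Barbieri, F. Bonchi, and R. Baeza-Yates. Online topic-aware influence maximization queries. In *EDBT*, 2014.

[3] J. L. Bentley. Decomposable searching problems. *Information Processing Letters*, 8(5), 1979.

[4] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[5] S. Chen, J. Fan, G. Li, J. Feng, K.-L. Tan, and J. Tang. Online topic-aware influence maximization. *Proc. VLDB Endow.*, 8(6), 2015.

[6] W. Chen, T. Lin, and C. Yang. Real-time topic-aware influence maximization using preprocessing. arXiv:1403.0057, 2014.

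[7] E. Cohen, D. Delling, T. Pajor, and R. F. Werneck. Sketch-based influence maximization and computation: Scaling up with guarantees. In *CIKM*, 2014.

[8] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In *FOCS*, 2018. arXiv:1811.10722.

[9] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. In *FOCS*, 2016.

[10] Q. Guo, S. Wang, Z. Wei, and M. Chen. Influence maximization revisited: Efficient reverse reachable set generation with bound tightened. In *SIGMOD*, 2020.

[11] X. Ke, A. Khan, and G. Cong. Finding seeds and relevant tags jointly: For targeted influence maximization in social networks. In *SIGMOD*, 2018.

[12] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

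[13] Y. Li, D. Zhang, and K.-L. Tan. Real-time targeted influence maximization for online advertisements. *Proc. VLDB Endow.*, 8(10), 2015.

[14] P. Lofgren, S. Banerjee, and A. Goel. Personalized PageRank estimation and search: A bidirectional approach. In *WSDM*, 2016.

[15] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

[16] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability*, 26, 2013.

[17] B. Peng. Dynamic influence maximization. In *NeurIPS*, 2021. arXiv:2110.12602.

[18] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[19] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26(3), 1983.

[20] Y. Tang, X. Xiao, and Y. Shi. Influence maximization: Near-optimal time complexity meets practical efficiency. In *SIGMOD*, 2014.

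[21] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[22] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.
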